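# Optimal local rates and the critical dimension for monotone equations on lattices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many large monotone equations, including those of image denoising, are sums of monotone terms that couple neighboring sites of a lattice $\mathbb Z^d$. We determine how small the largest residual over all sites can be made, uniformly in the number of unknowns, when each unknown is computed deterministically from the data within distance $k$. We assume a solution bounded by $D$ at every site. We do not assume strong monotonicity, and we do not limit local computation. If the couplings are $L$-Lipschitz and the single-site terms are merely continuous, the optimal residual has exact order $LDk^{-(4-d)/3}$ for $d\le3$, $LD(\log k)^{-2/3}$ for $d=4$, and $LD$ for $d\ge5$. For $d\le4$ it still tends to zero when the couplings have any prescribed modulus of continuity. Sitewise convex constraints are allowed if the residual includes their normal cones. Without the normal cones, no decay is possible on the nonnegative orthant for $d\ge2$. Methods of conjugate gradient type have no size-independent rate for $d\ge3$, even on unconstrained affine problems.

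**Keywords:** monotone equations; maximum norm; local algorithms; Lipschitz continuity; conjugate gradient projection method; lower bounds

## 1. Introduction

Monotone equations with many unknowns arise in image restoration, in discretized differential equations and in network models. We consider the problem

$$F(a)=0,\qquad a\in\Gamma, \tag{1.1}$$

on a lattice. Each site $i\in\mathbb Z^d$ carries a block $a_i\in\mathbb R^{m_i}$, and $n=\sum_i m_i$ is finite. The set $\Gamma=\prod_i\Gamma_i$ is a product of closed convex sets. Writing $[z]=z+\{0,1\}^d$ for the cell at $z$, we suppose that

$$F_i(a)=\Phi_i(a_i)+\sum_{z:\,i\in[z]}G_z(a_{[z]})_i ,$$

and we make the following assumptions.

**(H1)** Problem (1.1) has a solution $a^*$ with $\|a^*_i\|\le D$ for all $i$.

**(H2)** Each $\Phi_i$ is continuous and monotone on $\Gamma_i$. Each $G_z$ is monotone on the whole space of variables of $[z]$.

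**(H3)** $\|G_z(p)-G_z(q)\|\le\omega(\|p-q\|)$ for all $z,p,q$. Here $\omega\not\equiv0$ is continuous, concave and nondecreasing, with $\omega(0)=0$.

The known guarantees are of two kinds. The first concerns global convergence and Euclidean error bounds. Conjugate gradient projection methods build on the hyperplane step of Solodov and Svaiter [2]. Li et al. [1] proved that a three-term method of this type converges under continuity and monotonicity alone, and Hamiss et al. [3] did the same for a spectral method. On most benchmarks in [1], the iteration counts change little as $n$ grows from $10^3$ to $10^5$. Euclidean theory does not predict this. For unconstrained Lipschitz problems, the optimal residual after $k$ evaluations is proportional to $\|a^*\|/k$ [4], and $\|a^*\|$ can be of order $D\sqrt n$.

The second kind concerns locality. For example, Demko et al. [5] proved exponential decay for inverses of well-conditioned band matrices. Rebeschini and Tatikonda [6] and Shin et al. [7] proved decay of sensitivity for optimization problems on graphs. These results are uniform in $n$, but they need uniform invertibility, strong convexity or a similar second-order condition. Under (H1)–(H3), the solution at a site may depend strongly on arbitrarily distant data.

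We therefore ask whether monotonicity alone gives a small residual at every site, with an amount of communication that does not grow with $n$. In the spirit of Linial [8], call a deterministic solution rule *$k$-local* if its output at site $i$ depends only on the data $m_j,\Gamma_j,\Phi_j,G_j$ with $j$ within distance $k$ of $i$. The rule may use $i$, $D$ and $\omega$. Define

$$\operatorname{res}(a)=\max_i\operatorname{dist}\big(0,\,F_i(a)+N_{\Gamma_i}(a_i)\big),\qquad a\in\Gamma,$$

where $N_{\Gamma_i}$ is the normal cone. For $\Gamma=\mathbb R^n$ this is $\max_i\|F_i(a)\|$. Let $E_d(k)$ be the infimum, over $k$-local rules, of the worst residual over all problems of all sizes that satisfy (H1)–(H3).

Our main result (Theorems 1 and 2) is that for $\omega(t)=Lt$, up to factors depending only on $d$,

$$E_d(k)\asymp LD\,\Lambda_d(k)^{-2/3},\qquad \Lambda_d(k)=\sum_{r=1}^k r^{1-d/2}. \tag{1.2}$$

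| $d$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| $E_d(k)/(LD)$ | $k^{-1}$ | $k^{-2/3}$ | $k^{-1/3}$ | $(\log k)^{-2/3}$ | $1$ |

For $d\le4$ we also prove that $E_d(k)\to0$ for every modulus $\omega$. The dependence on $d$ is a nonlinear effect, since unconstrained affine problems have local rate $1/k$ in every dimension. Theorem 3 gives the consequences for methods such as that of [1]. To our knowledge, neither the rates (1.2) nor the threshold was known.

The threshold has a short explanation. For two bounded solutions on a box of side $R$, the monotonicity inner products of all the terms sum to $O(R^{d-1})$. A well-placed seam of width $1/\varepsilon$ between the two solutions meets only $O(R^{d-2}/\varepsilon)$ of this sum. A residual $\varepsilon$ per site can absorb an amount $\varepsilon^2R^2$ within distance $R$. The two quantities balance when $\varepsilon^3=R^{d-4}$.

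Several tools are borrowed. The algorithm is an overlapping domain decomposition [9]. Its error measure is a local form of the enlargement of Burachik et al. [10], combined through the transportation formula [11]. We also use Agmon's weights [12] and density estimates for minimal and quasiminimal surfaces [13]. The tree in our lower bound is modeled on branched transport with square-root cost, where two-dimensional sources are critical [14].

Section 2 constructs approximate solutions from local ones. Section 3 presents the algorithm and the upper bounds, and Section 4 proves the lower bounds. Section 5 treats image denoising, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|v\|_1=\sum_i\|v_i\|$ and $\|v\|_\infty=\max_i\|v_i\|$. Lattice distances $|x-y|$ and balls $B(x,r)$ use the maximum norm. The set $S^+$ consists of the sites within distance $1$ of $S$, and $\gamma(S)=\sum_{x\in S}\gamma(x)$. The positive constants $C,c$ depend only on $d$ and may change from line to line.

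## 2. The construction of approximate solutions

We rescale so that $D=1$ and $\omega(1)=1$. Concavity then gives $\omega(t)\le1+t$, $\omega(Ct)\le C\omega(t)$ for $C\ge1$, and $\lambda\omega(t)\le\omega(\lambda t)$ for $0\le\lambda\le1$.

An average of local solutions can have a large residual, so we work with a weaker notion. Let $\rho\ge0$ and $\gamma:\mathbb Z^d\to[0,\infty)$. We call $b\in\Gamma$ a *$(\rho,\gamma)$-point* if

$$F(y)^{\mathrm T}(y-b)\ge-\rho\|y-b\|_1-\gamma(S^+) \tag{2.1}$$

whenever $y\in\Gamma$ and $y-b$ is supported in $S$.

A *patch family* of scale $R$ and tolerance $\rho$ assigns to each $t\in R\mathbb Z^d$ blocks $y^t_i\in\Gamma_i$ and vectors $g^t_i\in\Phi_i(y_i^t)+N_{\Gamma_i}(y_i^t)$, for $i\in B(t,4R+1)$. The residuals $r^t_i=g^t_i+\sum_{z:\,i\in[z]}G_z(y^t_{[z]})_i$ are defined on $B(t,4R)$. Wherever they are defined, we require

$$\|r_i^t\|\le\rho,\qquad (r_i^t-r_i^{t'})^{\mathrm T}(y_i^t-y_i^{t'})\le0. \tag{2.2}$$

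Put $\Delta^{tt'}(z)=\|y^t_{[z]}-y^{t'}_{[z]}\|$ and

$$\sigma^{tt'}(z)=\big(G_z(y^t_{[z]})-G_z(y^{t'}_{[z]})\big)^{\mathrm T}(y^t_{[z]}-y^{t'}_{[z]})+(g^t_z-g^{t'}_z)^{\mathrm T}(y^t_z-y^{t'}_z).$$

Both terms are nonnegative. A cell is *cut* by $S$ if it meets both $S$ and its complement. Summing the second condition in (2.2) over $S\subset B(t,4R)\cap B(t',4R)$ gives

$$\sum_{[z]\subset S}\sigma^{tt'}(z)\le\sum_{[z]\text{ cut by }S}\Delta^{tt'}(z)\,\omega\big(\Delta^{tt'}(z)\big). \tag{2.3}$$

Call $t$ *active* at $z$ if $|z-t|\le3R$. At most $C$ patches are active at any site. Let $\sigma(z)$ be the sum of $\sigma^{tt'}(z)$, and $\Delta(z)$ the maximum of $\Delta^{tt'}(z)$, over the pairs active at $z$.

The next lemma glues a patch family into one point.

**Lemma 1.** *Let $\chi_t:\mathbb Z^d\to[0,1]$ equal $1$ on $B(t,R)$ and vanish outside $B(t,3R-1)$. Suppose that*

$$|\chi_t(i)-\chi_t(z)|\,\Delta(z)\le\delta\qquad\text{for all } t,z \text{ and } i\in[z]. \tag{2.4}$$

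*Order the patches lexicographically, and set $\theta_t=\chi_t\prod_{t'<t}(1-\chi_{t'})$ and $\Omega=\bigcup_t\{0<\chi_t<1\}$. Then $b_i=\sum_t\theta_t(i)y_i^t$ defines a $(\rho+C\omega(\delta),\,\sigma\mathbf 1_\Omega)$-point.*

*Proof.* The balls $B(t,R)$ cover the lattice, so the $\theta_t$ form a partition of unity and $b\in\Gamma$. Patches that are not active at $z$ have $\chi_t=0$ on $[z]$. Hence $\lambda_z=\max_{i\in[z]}\sum_t|\theta_t(i)-\theta_t(z)|$ satisfies $\lambda_z\le2$ and $\lambda_z\Delta(z)\le C\delta$. By concavity, $\lambda_z\omega(\Delta(z))\le C\omega(\delta)$.

Let $\bar y_z$, $\bar G_z$ and $\bar g_z$ be the averages of $y^t_{[z]}$, $G_z(y^t_{[z]})$ and $g^t_z$ with weights $\theta_t(z)$. The differences $\theta_t(i)-\theta_t(z)$ sum to zero over $t$. Therefore

$$\|\bar y_z-b_{[z]}\|\le C\delta,\qquad \Big\|\bar g_i+\sum_{z:\,i\in[z]}(\bar G_z)_i\Big\|\le\Big\|\sum_t\theta_t(i)r_i^t\Big\|+C\omega(\delta)\le\rho+C\omega(\delta). \tag{2.5}$$

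For pairs $(p^t,q^t)$ with weighted average $(\bar p,\bar q)$, and any pair $(p,q)$, we have the identity

$$\sum_t\theta_t(q-q^t)^{\mathrm T}(p-p^t)=(q-\bar q)^{\mathrm T}(p-\bar p)+\sum_{t<t'}\theta_t\theta_{t'}(q^t-q^{t'})^{\mathrm T}(p^t-p^{t'}).$$

Its left side is nonnegative when all the pairs lie on one monotone graph. Let $y\in\Gamma$ and $v=y-b$. Apply the identity to $G_z$ at $p=\bar y_z+v_{[z]}$, and to $\Phi_z+N_{\Gamma_z}$ at $(y_z,\Phi_z(y_z))$. With the first bound in (2.5), this gives

$$\big(G_z(y_{[z]})-\bar G_z\big)^{\mathrm T}v_{[z]}+\big(\Phi_z(y_z)-\bar g_z\big)^{\mathrm T}v_z\ge-\sigma(z)\mathbf 1_\Omega(z)-C\omega(\delta)\|v_{[z]}\|.$$

Here we used that only one weight is nonzero outside $\Omega$. Summing over the $z$ with $v_{[z]}\ne0$ and using the second bound in (2.5) proves (2.1). □

We now glue exact local solutions along seams of least weight.

**Lemma 2.** *Let $w\ge1$ and $R\ge20w$ be integers. A $CR$-local rule produces a $(C\omega(1/w),\gamma)$-point with*

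$$\gamma(B(x,r))\le Cwr^{d-2}\qquad\text{for all }x\text{ and all integers } w\le r\le R. \tag{2.6}$$

*Proof.* For each $t$, choose blocks $y_i^t\in\Gamma_i$ of norm at most $1$ with $F_i(y^t)=0$ on $B(t,4R)$. They exist by (H1), and the choice needs only local data. With $g^t_i=\Phi_i(y^t_i)$, this is a patch family of tolerance $0$, and $\Delta^{tt'}\le C$. Applying (2.3) to the boxes $(B(x,r)\cap B(t,3R)\cap B(t',3R))^+$ gives

$$\sigma(B(x,r))\le Cr^{d-1},\qquad 1\le r\le R. \tag{2.7}$$

Let $\partial_wS$ be the set of $x$ such that $B(x,w)$ meets both $S$ and its complement. Choose $S_t$ to minimize $\sigma(\partial_wS)$ subject to $B(t,R)\subset S\subset B(t,2R)$. Put $\chi_t=(1-\operatorname{dist}(\cdot,S_t)/w)_+$. Lemma 1 applies with $\delta=C/w$ and $\Omega\subset\bigcup_t\partial_wS_t$.

Suppose that $w\le r\le R/10$ and $2r\le\ell\le3r$. The ball $B(x,3r)$ is either contained in $B(t,2R)$ or disjoint from $B(t,R)$. So one of $S_t\cup B(x,\ell)$ and $S_t\setminus B(x,\ell)$ is an admissible competitor $S'$. In both cases

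$$\partial_wS'\subset\big(\partial_wS_t\setminus B(x,r)\big)\cup\partial_wB(x,\ell).$$

Minimality gives $\sigma(\partial_wS_t\cap B(x,r))\le\sigma(\partial_wB(x,\ell))$. The shells on the right lie in $B(x,4r)$, and each site belongs to at most $2w$ of them. Averaging over $\ell$ and using (2.7) bounds the left side by $Cwr^{d-2}$. At most $C$ patches contribute, so (2.6) follows. For $R/10<r\le R$, cover the ball by $C$ balls of radius $\lfloor R/10\rfloor$. □

## 3. Algorithmic framework and convergence analysis

We remove the defect $\gamma$ by solving subproblems with an $\ell_1$ penalty. Let $b$ be a $(\rho,\gamma)$-point, let $S$ be a finite set, and let $\varepsilon>0$. An *$\varepsilon$-correction on $S$* is a vector $v$ supported in $S$ such that $b+v\in\Gamma$ and

$$0\in F_i(b+v)+N_{\Gamma_i}(b_i+v_i)+(\rho+\varepsilon)\,\partial\|v_i\|,\qquad i\in S. \tag{3.1}$$

---

**Algorithm 1** Local correction and gluing

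**Initialization:** Choose $w$, $R$, $\varepsilon$ and a finite list of pairs $(R_j,\varepsilon_j)$. Compute $b$ and $\rho$ by Lemma 2.

**For each $j$, perform one sweep:**

1. For every $t\in R_j\mathbb Z^d$, compute an $\varepsilon_j$-correction $v^t$ on $B(t,4R_j)$.
2. Glue the patches $b+v^t$ into a new $b$ and update $\rho$, as in Lemma 4.

**Output:** Compute an $\varepsilon$-correction on each singleton $\{i\}$, and add all of them to $b$.

---

**Remark 1.** The parameters and the values of $\rho$ depend only on $d$, $\omega$ and the target accuracy. When a subproblem has several solutions, we choose one by a fixed rule that uses only the data of that subproblem. Subproblems are solved exactly. Our upper bounds thus measure the radius of communication and not the arithmetic work.

**Lemma 3.** *An $\varepsilon$-correction on $S$ exists, and every such correction satisfies $\varepsilon\|v\|_1\le\gamma(S^+)$. If $\gamma(B(x,1))\le P$ for all $x$, the output step returns $a\in\Gamma$ with*

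$$\operatorname{res}(a)\le\rho+\varepsilon+C\omega(P/\varepsilon). \tag{3.2}$$

*Proof.* Multiplying (3.1) by $v_i$ and using $b_i\in\Gamma_i$ gives

$$F_i(b+v)^{\mathrm T}v_i\le-(\rho+\varepsilon)\|v_i\|. \tag{3.3}$$

Summing and comparing with (2.1) proves the bound on $\|v\|_1$.

For existence, add the constraint $\|v\|_1\le T$, where $T>\gamma(S^+)/\varepsilon$. The resulting variational inequality has a compact convex domain. It is solvable by Brouwer's theorem, applied to its proximal fixed-point form. Testing it against $0$ gives the sum of the inequalities (3.3). Hence $\|v\|_1<T$, and the added constraint is inactive.

Finally, each singleton correction has norm at most $P/\varepsilon$. The corrections at sites other than $i$ leave $\Phi_i$ and the normal cone at $i$ unchanged. They change the coupling terms at $i$ by at most $C\omega(P/\varepsilon)$. This proves (3.2). □

**Lemma 4.** *Let $b$ be a $(\rho,\gamma)$-point with $\gamma(B(x,R))\le P$ for all $x$, where $P>0$. Let $v^t$ be $\varepsilon$-corrections on the balls $B(t,4R)$, and put $U=P/(\varepsilon R)$. Let $M$ be either $U$ or a positive upper bound for all $\|v^t\|_\infty$. Then a sweep of radius $CR$ produces a $(\rho',\gamma')$-point with*

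$$\rho'=\rho+\varepsilon+C\omega(M/R),\qquad \gamma'(B(x,R))\le CU\omega(M)\quad\text{for all }x. \tag{3.4}$$

*Proof.* By (3.1) and the monotonicity of $\partial\|\cdot\|$, the vectors $y^t=b+v^t$ form a patch family of tolerance $\rho+\varepsilon$. Lemma 3 gives $\|v^t\|_1\le CRU$.

Fix $t$ and $t'$. Each cell is cut by at most one of the $R$ sets $B(t,\ell)\cap B(t',\ell)$, $3R<\ell\le4R$. For one of these sets, the sum of $\Delta^{tt'}$ over the cut cells is at most $CU$. For either choice of $M$, those cells have $\Delta^{tt'}\le CM$. Thus (2.3) gives $\sigma(B(x,R))\le CU\omega(M)$.

It remains to choose the cutoffs. For $R\le\ell<2R$, let $\mu_\ell$ be the maximum of $\Delta(z)$ over $|z-t|\in\{\ell,\ell+1\}$. For either choice of $M$ we have $\sum_\ell\mu_\ell\le CRM$. Let $\chi_t(x)$ depend only on $|x-t|$, and let it drop by $H/(\mu_\ell+M)$ between radii $\ell$ and $\ell+1$. The number $H$ is chosen so that the total drop is $1$. By the Cauchy–Schwarz inequality,

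$$\frac1H=\sum_\ell\frac1{\mu_\ell+M}\ge\frac{R^2}{\sum_\ell(\mu_\ell+M)}\ge\frac{cR}{M}.$$

So (2.4) holds with $\delta=CM/R$, and Lemma 1 gives (3.4). □

For $d=4$, Lemma 2 gives $U/R$ of order $w/\varepsilon$, so the choice $M=U$ is useless. The next lemma uses (2.6) at many scales to obtain an $M$ that does not depend on $R$.

**Lemma 5.** *Let $d=4$, $0<\varepsilon\le1$ and $K\ge1$, and let $w\ge1$ be an integer. There is an integer $R_0\le w\exp(C\sqrt K/\varepsilon)$ with the following property. If $b$ is a $(\rho,\gamma)$-point and $\gamma(B(x,r))\le Kr^2$ for all $x$ and all integers $w\le r\le R_0$, then every $\varepsilon$-correction satisfies*

$$\|v\|_\infty\le CKR_0^2/\varepsilon .$$

*Proof.* Put $u(x)=\sum_{i\in B(x,1)}\|v_i\|$. For a finite set $S$, apply (2.1) to $y=b+\mathbf 1_Sv$ and compare with the sum of (3.3) over $S$. The two left sides differ only through cut cells. Each cut cell contains a site $x\in S^+\setminus S$ and lies in $B(x,1)$. Hence

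$$\varepsilon\sum_{i\in S}\|v_i\|\le\gamma(S^+)+C\sum_{x\in S^+\setminus S}u(x)(1+u(x)). \tag{3.5}$$

*Step 1: a weighted estimate.* Fix a site $x_0$. Let $h=\kappa/(1+u)$, where $\kappa=c_0\varepsilon$ and $c_0\le1$ is a small constant. Let $\psi(x)$ be the minimum of $\sum_{i<N}h(y_i)$ over paths $x=y_0,\dots,y_N=x_0$ with $|y_{i+1}-y_i|=1$. Put

$$\varphi=e^{-\psi},\qquad \varphi^+(x)=\max_{B(x,1)}\varphi,\qquad X=\sum_x\varphi(x)u(x).$$

Then $\varphi\le1=\varphi(x_0)$, the function $\varphi$ decays exponentially, and $\varphi^+\le e^h\varphi\le(1+2h)\varphi$. Integrating (3.5) over the level sets $S=\{\varphi>\lambda\}$ gives

$$\varepsilon\sum_i\varphi(i)\|v_i\|\le3\sum_x\gamma(x)\varphi(x)+C\kappa X.$$

Also $X\le C\sum_i\varphi(i)\|v_i\|$. For small $c_0$ it follows that

$$\varepsilon X\le C\sum_x\gamma(x)\varphi(x). \tag{3.6}$$

Let $J\ge1$ be an integer to be fixed below, and set $R_0=4^{J+1}w\lceil4/\kappa\rceil$. Call $x$ *far* if $|x-x_0|\ge R_0$. An optimal path from a far site has at least $R_0$ steps and distinct vertices. Along it, $\varphi(y_{i+1})=e^{h(y_i)}\varphi(y_i)$.

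*Step 2: the largest scale.* Partition $\mathbb Z^4$ into cubes of side $R_0$, and let $Z=\sum_Q\max_Q\varphi$. Suppose that the maximum on $Q$ is attained at a far site $x$. The vertices $y_0,\dots,y_{R_0}$ of its path lie in the $81$ cubes around $Q$.

If at least half of the first $R_0$ vertices satisfy $1+u\le\kappa R_0/12$, then $\varphi(y_{R_0})\ge e^6\varphi(x)\ge162\,\varphi(x)$. Otherwise, since $\kappa R_0/12\ge2$, these vertices contribute at least $c\kappa R_0^2\varphi(x)$ to $X$. Summing over $Q$ gives $Z\le81+Z/2+CX/(\kappa R_0^2)$. Thus

$$R_0^2Z\le C(R_0^2+X/\kappa). \tag{3.7}$$

*Step 3: the intermediate scales.* Put $r_j=4^{-j}R_0$ and $\beta_j=\kappa jr_j/8$. For $1\le j\le J$ we have $\beta_j\ge2$ and $\beta_{j+1}\le\beta_j/2$. Let $A_j=\{1+u>\beta_j\}$. Then $\sum_{j=1}^J\beta_j\mathbf 1_{A_j}\le4u$.

Fix a far site $x$ and an optimal path from it, and write $\varphi_j=\varphi(y_{r_j})$. Consider the vertices $y_i$ with $r_j/2\le i<r_j$. If at least half of them lie outside $A_j$, then $\varphi_j\ge e^{2/j}\varphi_{j+1}$, so $(j+1)^2\varphi_{j+1}\le j^2\varphi_j$. Otherwise $A_j\cap B(x,r_j)$ contains at least $r_j/4$ sites where $\varphi\ge\varphi_{j+1}$. Since $\varphi_j\ge\varphi_{j+1}$, in both cases

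$$(j+1)^2\varphi_{j+1}-j^2\varphi_j\le\frac{12j}{r_j}\sum_{y\in A_j\cap B(x,r_j)}\varphi(y).$$

Sum over $1\le j\le J$ and use $\varphi(x)\le\varphi_{J+1}$. Then multiply by $\gamma(x)$ and sum over far $x$. The terms $\varphi_1$ contribute at most $CKR_0^2Z$. Using $\gamma(B(y,r_j))\le Kr_j^2$ and (3.7), we obtain

$$J^2\sum_{x\text{ far}}\gamma(x)\varphi(x)\le CKR_0^2Z+\frac{96K}{\kappa}\sum_y\varphi(y)\sum_{j=1}^J\beta_j\mathbf 1_{A_j}(y)\le CK\Big(R_0^2+\frac X\kappa\Big).$$

The remaining sites contribute at most $KR_0^2$ to the sum in (3.6). Hence

$$\varepsilon X\le CKR_0^2+\frac{CK}{J^2\varepsilon}X .$$

Take $J=\lceil C'\sqrt K/\varepsilon\rceil$, with $C'$ so large that the last term is at most $\varepsilon X/2$. Then $\|v_{x_0}\|\le X\le CKR_0^2/\varepsilon$. □

**Theorem 1.** *Let $d\le4$, and consider the problems satisfying (H1)–(H3).*

*(a) For every modulus $\omega$, we have $E_d(k)\to0$ as $k\to\infty$.*

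*(b) If $\omega(t)=Lt$, then $E_d(k)\le CLD\,\Lambda_d(k)^{-2/3}$ for all $k\ge1$.*

*Proof.* We write $P$ for the current bound on $\gamma$ over balls of the current scale.

(a) Fix $\varepsilon\in(0,1]$ and an integer $w$ with $\omega(1/w)\le\varepsilon$, and let $R\to\infty$. All sweeps use the pair $(R,\varepsilon)$. Lemma 2 gives $\rho\le C\varepsilon$, and it gives $P=O(R)$ if $d\le3$. If $d=4$, perform one sweep with the bound $M$ of Lemma 5, taking $K=Cw$. This $M$ does not depend on $R$, so (3.4) again gives $P=O(R)$.

A sweep with $M=U=O(1)$ now gives $P=O(1)$. A further sweep with $M=U=O(1/R)$ gives $P=o(1)$. Each sweep increases $\rho$ by $\varepsilon+o(1)$. By (3.2), the output has residual at most $C\varepsilon+o(1)$. All these estimates are uniform over the problems, and the radius is $CR$.

(b) After rescaling, $\omega(t)=t$. Fix $\varepsilon\in(0,1]$ and $w=\lceil1/\varepsilon\rceil$. Suppose that, for a power of two $R$, we have reached

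$$\rho\le C\varepsilon,\qquad P\le c_1\varepsilon^2R^2, \tag{3.8}$$

where $c_1\le1$ is a small constant. Perform sweeps with $R_j=2^{-j}R$ and $\varepsilon_j=2^{-j}\varepsilon$. If $P_j=c_1\varepsilon_j^2R_j^2$ is a valid bound at scale $R_j$, take $M=U=c_1\varepsilon_jR_j$. By (3.4), the next bound is $Cc_1^2\varepsilon_j^2R_j^2$, which is at most $P_{j+1}$ for small $c_1$. The sweep increases $\rho$ by at most $C\varepsilon_j$.

When $R_j=1$, we have $P_j\le\varepsilon^2$, and (3.2) gives residual at most $C\varepsilon$. The total radius is $C\sum_jR_j\le CR$.

It remains to reach (3.8). For $d\le3$, Lemma 2 gives $P\le CR^{d-2}/\varepsilon$, so $R$ of order $\varepsilon^{-3/(4-d)}$ suffices. For $d=4$, Lemma 5 with $K=Cw$ gives $M\le\exp(C\varepsilon^{-3/2})$. One sweep with this $M$ yields $P\le CRM/\varepsilon^2$ and $\rho\le C\varepsilon+CM/R$. So $R$ of order $M/\varepsilon^4$ suffices, and it exceeds $R_0$.

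Solving for $\varepsilon$ in terms of the radius proves (b) for $k\ge C$. For smaller $k$, let each site $i$ choose feasible blocks $y_j$, $j\in B(i,1)$, of norm at most $1$ with $F_i(y)=0$, and output $y_i$. This rule is $1$-local and has residual at most $C$. □

**Remark 2.** Suppose that $\Gamma=\mathbb R^n$, $\omega(t)=t$, and all $\Phi_i$ and $G_z$ are affine. Glue the exact patches of Lemma 2 with cutoffs of slope $1/R$. Then $F_i(b)=\sum_t\theta_t(i)F_i(y^t)+O(1/R)=O(1/R)$ in every dimension. The chain at the start of the proof of Theorem 2 shows that this order is optimal.

## 4. Worst-case problems

Our examples force a local rule to place an interface between two solutions. The rule may choose its shape. We first show that every interface has a weighted part that is, on average, at least as concentrated as a hyperplane at every scale. Let $\mathcal D_j$ denote the dyadic cubes of side $2^j$. In the next lemma, *edges* join sites that differ by a coordinate unit vector.

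**Lemma 6.** *Let $s=d-1\ge1$ and $N=2^J\ge16$. Color the cylinder $\mathbb Z\times\{0,\dots,N-1\}^{s-1}$ with two colors, so that it is $+$ far to the left and $-$ far to the right. Then there is a nonzero function $W\ge0$, supported on endpoints of bichromatic edges, such that*

$$\sum_{Q\in\mathcal D_j}\max_QW\le C\,2^{-j(s-1)}\sum_xW(x),\qquad 0\le j\le J. \tag{4.1}$$

*Proof.* For a set $A$, let $\partial A$ be the edges of the cylinder with exactly one endpoint in $A$. We clean the coloring in stages $j=1,\dots,J-3$, with $r=2^j$. In stage $j$, repeatedly flip any nonempty monochromatic set $A$ of diameter at most $2r$ for which at least two thirds of $\partial A$ is bichromatic.

Each flip reduces the number of bichromatic edges, so the stage ends. Let $I_j$ be the set of bichromatic edges after stage $j$, and let $I_0$ be the original set. Every $I_j$ is nonempty, because the colors at the two ends are preserved.

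We claim that for $j\ge1$, each $e\in I_j$ has at least $cr^{s-1}$ edges of $I_j$ within distance $2r$. Here edges are identified with their midpoints. Let $x$ be an endpoint of $e$, and let $A_\ell$ be the set of sites of its color in $B(x,\ell)$. For $\ell\le r$, every coordinate line that meets $A_\ell$ contains an edge of $\partial A_\ell$.

The Loomis–Whitney inequality [15] bounds $|A|^{s-1}$ by the product of the sizes of the $s$ projections of $A$ onto coordinate hyperplanes. It gives $|\partial A_\ell|\ge|A_\ell|^{1-1/s}$. Since $A_\ell$ cannot be flipped, at least a third of these edges lead to sites of $A_{\ell+1}\setminus A_\ell$, and those sites are distinct. Therefore

$$|A_{\ell+1}|-|A_\ell|\ge\tfrac13|A_\ell|^{1-1/s},\qquad\text{and so}\qquad |A_r|\ge cr^s .$$

Thus both colors occupy at least $cr^s$ sites of $B(x,r+1)$. Join each oppositely colored pair by the path that changes the coordinates in order. There are at least $cr^{2s}$ such paths, and each edge is used at most $Cr^{s+1}$ times. This proves the claim.

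Define functions on $\mathbb R^s$ by $W_{J-2}\equiv1$ and

$$W_j(x)=\max_{e\in I_j}W_{j+1}(e)\,2^{-|x-e|/2^{j+2}},\qquad j=J-3,\dots,1.$$

The function $\log_2W_j$ is $2^{-j-2}$-Lipschitz. Hence $W_j\le W_{j+1}$ everywhere, with equality on $I_j$. A flip in stage $j$ removes at least twice as many edges as it adds, and $W_j$ varies by a factor of at most $2$ on these edges. So $W_j(I_j)\le W_j(I_{j-1})$. By induction, $W_j(I_j)\le W_1(I_0)$.

The claim gives

$$W_j(x)\le C2^{-j(s-1)}\sum_{e\in I_j}W_j(e)\,2^{-|x-e|/2^{j+2}}.$$

Summing over one point from each cube of $\mathcal D_j$, we get $\sum_Q\max_QW_j\le C2^{-j(s-1)}W_1(I_0)$.

Let $W=W_1$ on the endpoints of edges in $I_0$, and $W=0$ elsewhere. Then $W\le W_j$ and $\sum_xW(x)\ge cW_1(I_0)$. This proves (4.1) for $1\le j\le J-3$. The case $j=0$ is trivial. The last three cases follow because the left side of (4.1) does not increase with $j$. □

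We build the examples from scalar variables and two kinds of terms, each contained in one cell.

A *gate* has an output $\xi$, inputs $\eta$ and a $1$-Lipschitz function $T$. It contributes the map $(\xi,\eta)\mapsto(\xi/2-T(\eta),\,\eta/2)$, which is monotone because $|\Delta\xi|\,\|\Delta\eta\|\le(|\Delta\xi|^2+\|\Delta\eta\|^2)/2$. Every variable other than a multiplier will be the output of exactly one gate and an input of at most one. If it is an input of none, we add the term $\xi/2$. The gates then contribute exactly $\xi-T(\eta)$ to the equation of $\xi$. A *wire* is a chain of gates that copy their input.

A *check* of an affine function $\ell(p)$ introduces a multiplier $\lambda$. It contributes the monotone map $(p,\lambda)\mapsto(\lambda\nabla\ell,\,-\ell(p))$. The equation of $\lambda$ is $-\ell(p)=0$.

**Problem 1.** Let $d\ge2$, $s=d-1$, $R=2^J$ and $\Sigma=\{0,\dots,R-1\}^s$. Write sites as $(x,\text{height})$. Given signs $\alpha,\tau\in\{\pm1\}$, take $\Gamma=\mathbb R^n$ and the following terms.

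1. For each $x\in\Sigma$, a gate with constant value $\alpha$ at $(x,R)$ feeds a vertical wire. The wire ends in a variable $p_x$ at $(x,0)$.
2. There is a check of $p_x-p_{x'}$ for each edge $xx'$ of $\Sigma$, and a check of $p_x-\alpha$ for each $x$ with $x_1=0$.
3. Each dyadic cube $Q\subset\Sigma$ of side $2^j$ and lower corner $x_Q$ has a gate at $(x_Q,-2^j)$. For $Q=\{x\}$ the gate computes $(1-|p_x|)_+$. For $j\ge1$ it computes the Euclidean norm of the outputs of the $2^s$ children of $Q$. These outputs arrive along straight, possibly diagonal, wires of $2^{j-1}$ steps.
4. For $Q=\Sigma$ the norm is multiplied by $\tau$. It feeds a vertical wire that ends in a variable $\zeta$ at $(0,-2R)$.

Every site carries at most $C$ variables. We assign each term to a cell that contains it, and a term on the single site $z$ to the cell $[z]$. Then (H2) and (H3) hold with $\Phi=0$ and $\omega(t)=Ct$. Setting the variables in item 1 equal to $\alpha$ and all others to zero gives a solution. So (H1) holds with $D=1$.

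**Theorem 2.** *Let $d,k\ge1$ and $\omega(t)=Lt$. There are at most four unconstrained problems satisfying (H1)–(H3), with block sizes at most $C$, such that every $k$-local rule has residual at least $cLD\,\Lambda_d(k)^{-2/3}$ on one of them.*

*Proof.* By rescaling, it suffices to work with the constants of Problem 1. Let $R$ be the least power of two with $R\ge k+2$.

For $d=1$, use a single wire of $R$ steps fed by the constant $\alpha=\pm1$. The output at its end does not depend on $\alpha$. If the residual is at most $\varepsilon$, that output is within $(R+1)\varepsilon$ of both $1$ and $-1$. Hence $\varepsilon\ge c/k$.

Let $d\ge2$, and suppose that the rule has residual at most $\varepsilon$ on all four versions of Problem 1. We may assume that $\varepsilon$ is below a small constant. By locality, the output $\zeta$ is the same in all four versions. Fix $\tau$ with $\tau\zeta\le0$, and let $p^+$ and $p^-$ be the outputs on $\Sigma$ for $\alpha=1$ and $\alpha=-1$.

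Again by locality, $p^+=p^-$ on the face $x_1=R-1$. The checks show that $p^\pm$ changes by at most $\varepsilon$ along each edge and is within $\varepsilon$ of $\pm1$ on the face $x_1=0$. In particular, $R\varepsilon\ge1$.

*Step 1: a weighted interface.* Let $w$ be the largest power of two not exceeding $1/(8d\varepsilon)$. Then $N=R/w\ge16$. Divide two copies of $\Sigma$, carrying $p^+$ and $p^-$, into cubes of side $w$. Color a cube $+$ if the value at its lower corner is positive, and $-$ otherwise. Reflect the second copy, and join the two copies along their faces $x_1=R-1$. Extend the coloring by $+$ on the left and by $-$ on the right. This gives a cylinder as in Lemma 6, whose sites are the cubes.

Every bichromatic edge joins two of the original cubes. Their corner values differ by at most $2w\varepsilon$, also across the joint. Hence $|p|\le(s+2)w\varepsilon\le1/2$ on both cubes.

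Apply Lemma 6, and keep the copy that carries at least half of the weight. This fixes $\alpha$. Extend $W$ to $\Sigma$ by making it constant on each cube of side $w$. Put $W_Q=\max_QW$ and $H_j=\sum_{Q\in\mathcal D_j}W_Q$. Then $|p|\le1/2$ on the support of $W$, and

$$\frac{H_j}{H_0}=2^{-js}\quad(2^j\le w),\qquad \frac{H_j}{H_0}\le\frac{C}{w}\,2^{-j(s-1)}\quad(w\le2^j\le R). \tag{4.2}$$

*Step 2: transport to the root.* Let $\xi_Q$ be the output at the gate of $Q$, multiplied by $\tau$ when $Q=\Sigma$. Multipliers do not enter the equations of the variables in items 3 and 4. The residual bound therefore gives

$$\xi_{\{x\}}\ge(1-|p_x|)_+-\varepsilon,\qquad \Big(\sum_{Q'\text{ child of }Q}\xi_{Q'}^2\Big)^{1/2}\le\xi_Q+C\varepsilon2^j,\qquad \xi_\Sigma\le\tau\zeta+\varepsilon R\le\varepsilon R,$$

where $Q$ has side $2^j$. Set $X_j=\big(\sum_{Q\in\mathcal D_j}W_Q(\xi_Q)_+^2\big)^{1/2}$. Since $W_{Q'}\le W_Q$, the triangle inequality yields

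$$X_0\ge\tfrac14\sqrt{H_0},\qquad X_{j-1}\le X_j+C\varepsilon2^j\sqrt{H_j},\qquad X_J\le\varepsilon2^J\sqrt{H_J}.$$

Add these inequalities and use (4.2). Since $w$ is of order $1/\varepsilon$, we obtain

$$\frac14\le C\varepsilon\sum_{j=0}^J2^j\sqrt{\frac{H_j}{H_0}}\le C\varepsilon\sqrt w+\frac{C\varepsilon}{\sqrt w}\sum_{j=0}^J2^{j(2-d/2)}\le C\sqrt\varepsilon+C\varepsilon^{3/2}\Lambda_d(k).$$

For small $\varepsilon$ the first term is at most $1/8$. Hence $\varepsilon\ge c\Lambda_d(k)^{-2/3}$. □

Theorems 1 and 2 prove (1.2) for $d\le4$. For $d\ge5$, the matching upper bound is given by the $1$-local rule at the end of the proof of Theorem 1.

We finally turn to iterative methods. A *gradient-type method* starts from $0$ and forms each new vector by evaluating $F$, by projecting onto $\Gamma$, or by taking a linear combination of earlier vectors. Its scalar coefficients are arbitrary and may depend on the whole problem. This class contains the algorithm of [1] started at $0$, with any conjugate coefficient, line search or relaxation factor. It also contains spectral gradient, extragradient and anchored methods.

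**Theorem 3.** *Let $k\ge1$ and $\omega(t)=Lt$. All problems below satisfy (H1)–(H3).*

*(a) If $d\ge2$, every $k$-local rule with feasible output has $\|F(a)\|_\infty\ge cLD$ on some problem with $\Gamma=\mathbb R^n_+$.*

*(b) The bounds in Theorem 2 and in (a) also hold for gradient-type methods that use $k$ evaluations. For each bound, one problem serves for all such methods.*

*(c) If $d\ge3$, there is an unconstrained affine problem on which every gradient-type method has $\|F(a)\|_\infty\ge cLD$ after $k$ evaluations.*

*Proof.* (a) It suffices to take $d=2$ and $R\ge k+2$. Keep items 1 and 2 of Problem 1, but with $\alpha\in\{0,2\}$. For each $x$, add a gate with output $\xi_x$ and function $-(1-|p_x-1|)_+$. The solution is nonnegative and bounded by $2$.

Suppose that $a\ge0$ and $\|F(a)\|_\infty\le\varepsilon<1/2$. Since $\xi_x\ge0$, we have $(1-|p_x-1|)_+\le\varepsilon$, so $p_x\notin[1/2,3/2]$. The checks then keep every $p_x$ on the same side of this interval as $\alpha$. This cannot hold for both values of $\alpha$, because $p_{R-1}$ does not depend on $\alpha$.

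(b) Place the finitely many versions side by side, with no coupling between them. Run the method on this union and freeze the scalars that it chooses. The frozen computation acts on each copy separately and commutes with translations. Each evaluation increases its radius of dependence by at most one. It is therefore a $k$-local rule on those versions, and the preceding proofs apply.

(c) It suffices to take $d=3$. For $1\le r\le k+2$ with $2^j\le r<2^{j+1}$, introduce one variable of depth $r$ for each $\nu\in\{0,\dots,2^j-1\}^2$. Place it at $(\lfloor r\nu/2^{j+1}\rfloor,r)$, with the floor taken in each coordinate.

Its gate copies the variable of depth $r+1$ with the same index. The exception is $r+1=2^{j+1}$, when the gate computes half the sum of the four variables with indices in $2\nu+\{0,1\}^2$. At depth $k+2$ the gates are zero. Each site carries at most four variables, and each gate lies in one cell.

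Let $T$ be the matrix of these linear gates. In the row of $T^m$ that belongs to the variable of depth $1$, the nonzero entries lie at depth $m+1$. For $m\le k+1$ their sum is $S_m=2^{\lfloor\log_2(m+1)\rfloor}\ge m/2$.

Take $F(a)=(I-T)(a-a^*)$, where $a^*$ equals a sign $\alpha_m$ at depth $m+1$. Place all sign patterns side by side. After $k$ evaluations, every copy has $F(a)=-q(T)a^*$ with the same polynomial

$$q(t)=\sum_{m=0}^{k+1}q_mt^m=(1-t)\,\pi(1-t),\qquad \deg\pi\le k,\quad\pi(0)=1.$$

In a copy where $\alpha_mq_m=|q_m|$ for all $m$, the residual at depth $1$ has absolute value

$$\sum_m|q_m|S_m\ge\tfrac12|q'(1)|=\tfrac12 .$$

Rescaling completes the proof. □

Part (a) shows that the normal cones cannot be removed from Theorem 1 when $d\ge2$. Part (c) shows that for $d=3$ and $d=4$, the rates of Theorem 1 are out of reach of every gradient-type method.

## 5. Image denoising applications

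The two-phase method for salt-and-pepper noise [16, 17], in the form used in [1], fixes the pixels judged to be clean. It then minimizes a sum $f$ of terms $\phi(u_i-u_j)$ over neighboring pixels. Suppose that $\phi$ is even and convex, and that $\phi'$ is uniformly continuous.

The equation $\nabla f(u)=0$ has our form with $d=2$. An edge from a noisy pixel to a clean one contributes to $\Phi_i$, and an edge between two noisy pixels contributes to some $G_z$. Truncating $u$ to the gray range $[0,255]$ does not increase $f$, so (H1) holds with $D=255$.

For the Huber potential with parameter $\alpha$, we may take $L=C/\alpha$. Theorem 1(b) then gives a $k$-local restoration with

$$\|\nabla f(u)\|_\infty\le C\cdot255\,\alpha^{-1}k^{-2/3}$$

for every image size and every noise pattern. For the potentials $|t|^p$ with $1<p<2$, whose derivatives are not Lipschitz, Theorem 1(a) gives uniform convergence to zero. The lower bounds of Section 4 concern the whole class (H1)–(H3), and we do not claim them for this particular functional.

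## 6. Conclusions

For monotone equations assembled on a lattice, with a bounded solution and Lipschitz couplings, local computation achieves arbitrarily small residuals at all sites, uniformly in the size, exactly when $d\le4$. The optimal rate is (1.2) in every dimension. The positive result needs only continuity of the single-site terms, and convergence persists under any common modulus of continuity for the couplings. Conjugate gradient projection methods have no size-independent rate in three dimensions. On the nonnegative orthant, they have no such rate for $\|F(a)\|_\infty$ even in two dimensions.

We have not determined the sharp rates for non-Lipschitz couplings, the best rate of gradient-type methods for unconstrained problems with $d\le2$, or the arithmetic cost of attaining (1.2).
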